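# Markov Persuasion with an Unknown Noise Law: Tight Regret Rates and the Price of Obedience

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2022) introduced Markov persuasion processes (MPPs) and gave an algorithm, OP4, that remains persuasive and has $\tilde O(\sqrt T)$ regret over $T$ episodes, however large the state space. Each outcome in their model is a generalized linear function of a context plus noise. Their theorem assumes that the noise is sub-Gaussian and smooth under shifts, but their algorithm also uses its exact law. We show that this knowledge is necessary, and we determine the optimal regret without it.

Under the same assumptions, a sender who must be persuasive at every state has minimax regret $\tilde\Theta(T^{2/3})$, even with a fixed initial state. We then relax persuasiveness in two ways, with adaptively chosen initial states and schemes that have at most one more message than there are actions. If best-responding receivers may disobey $k$ times in expectation, where $1\le k\le T^{1/3}/\log^2T$, the minimax regret is $\tilde\Theta(T^{2/3}/\sqrt k)$. About $T^{1/3}$ disobeyed recommendations are therefore necessary and sufficient to recover the $\sqrt T$ rate. If receivers always comply, the minimax rate of regret plus cumulative incentive violation is $\tilde\Theta(T^{7/12})$. All rates are tight in $T$ and $k$ up to logarithmic factors, with the other parameters fixed.

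## 1 Introduction

A ride-sharing platform that advises its drivers often has a good model of how average demand depends on the weather or the hour. It is less likely to know the shape of the fluctuations around that average. In regression this matters little, since least squares needs only a tail bound. In information design it matters a great deal. Whether a driver should follow a recommendation depends on the probabilities of all the outcomes pooled into it.

The Markov persuasion process of Wu et al. [16] models such a platform. A sender observes an outcome $\omega=f(\phi(c)^\top\theta)+z$ and recommends an action to a myopic receiver, whose action moves a Markovian state. Their algorithm OP4 estimates $\theta$ by least squares. It then takes as its estimated prior the law of $f(\phi(c)^\top\hat\theta)+z$, a step that requires the law of $z$.

One might hope to replace this law by the empirical law of the residuals. After all, each receiver imposes only finitely many linear constraints, and any fixed constraint can be estimated at the parametric rate. We show that the state space defeats this approach and every other one.

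### 1.1 Our Results and Contributions

We keep the assumptions of [16] and withhold only the noise law. As in [16], an adversary who sees past data chooses the initial states. Schemes have at most $|\mathcal A|+1$ messages, which includes the direct schemes of [16]. We obtain the following rates, up to logarithmic factors.

| Requirement on the sender | Range | Minimax regret |
|---|---|---|
| Persuasive at all states, with probability $1-1/T$ | | $T^{2/3}$ |
| Disobeyed at most $k$ times in expectation by best-responding receivers | $1\le k\le T^{1/3}/\log^2T$ | $T^{2/3}/\sqrt k$ |
| Expected violation of order $k^{3/2}T^{1/3}$ with compliant receivers | $1\le k\le T^{1/6}$ | $T^{2/3}/\sqrt k$ |

The first requirement is the guarantee that OP4 provides. The upper bounds hold for all linear MPPs under these assumptions, with unknown sender utilities, transitions and prior parameters.

The lower bounds use two actions, constant dimensions and constant regularity parameters, and everything except the noise law is known. They use $2^{\Theta(T^{1/3})}$ states and receiver utilities that oscillate in the outcome, both of which the model permits. The first lower bound needs no adversary. The other two need adaptive initial states, and we show that they fail without them.

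Two ideas drive the proofs. For the lower bounds, the adversary hides a few states that are weakly correlated with the true noise law among many *decoys*, which are correlated with a draw from the sender's posterior. For the upper bounds, the difficulty is that disobedience exposes excessive boldness but not excessive caution. We construct a *probe* that is strictly persuasive under the sender's estimate and is disobeyed if that estimate has made her too cautious.

### 1.2 Related Work

**Learning to persuade.** For finitely many outcomes, Zu, Iyer and Xu [17] prove an $O(\sqrt{T\log T})$ upper bound and an $\Omega(\sqrt T)$ lower bound. Li and Lin [14] obtain $\Theta(\log T)$ regret in the finite case by making unrestricted use of best responses. Bacchiocchi et al. [3] study regret and violation in tabular MPPs with compliant receivers of unknown utility. They obtain $\tilde O(\sqrt T)$ for both under full feedback, and a tight trade-off under partial feedback. Their trade-off comes from exploration. Ours arises although the receiver's utility is known and every outcome is observed. We know of no earlier bounds for MPPs with an unknown noise law. Our algorithms reuse two components of OP4: optimistic value iteration, which goes back to [12], and mixing with full revelation.

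**Adaptively chosen queries.** A state acts as a statistical query about the noise, which connects our problem to adaptive data analysis [6, 9, 15]. There the sample is hidden from the analyst, whereas our adversary sees it. The closest technique is that of T. Jin [13] for linear bandits with adaptive action sets. His lower bound plants directions weakly correlated with the estimation error and repeats them in blocks, and Section 4.4 follows that plan. Best responses create an additional difficulty, because they give noiseless feedback and destroy the product form of the posterior.

**Other tools.** Updating an estimate only when a query exposes an error is the perceptron argument, as used in private query release [7, 8]. Random probing under one-sided feedback comes from apple tasting [10]. The $n^{-1/3}$ estimation rate for bounded variation and the perturbed densities behind it are classical [4, 11]. Our initial estimator is a multiscale estimator in the style of [5].

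## 2 Preliminaries

### 2.1 Linear Markov Persuasion Processes

An episode has $H$ steps, and there are $A=|\mathcal A|$ actions. At step $h$ the outcome is
$$\omega_h=m_h+z_h\in\mathbb R,\qquad m_h=f(\phi(c_h)^\top\theta_h).$$
The receiver has a known utility $u_h(s,\omega,a)\in[0,1]$. The sender's utility is $v_h=\psi(s,\omega,a)^\top\gamma_h\in[0,1]$, and the next state has law $P_h=\psi(s,\omega,a)^\top M_h(\cdot)$.

The maps $f,\phi,\psi$ are known. So are bounds on the norms of $\phi,\psi,\theta_h,\gamma_h$ and on the total variation of the measures in $M_h$. We make the following assumptions from [16], with known constants. The first includes their smoothness condition on the prior, written in terms of the noise.

**(A1)** The noises are independent, centered and $\sigma$-sub-Gaussian. The density $g_h$ of $z_h$ satisfies
$$\|g_h-g_h(\cdot-x)\|_1\le L|x|\quad\text{for all }x\in\mathbb R.\tag{1}$$

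**(A2)** The link $f$ is monotone. On the relevant range, $|f'|$ is bounded above and away from zero, and $|f''|$ is bounded.

**(A3)** For every step, state, context and action $a$, with probability at least $p_0$ the outcome makes $a$ better for the receiver than every other action by at least $D$.

The sender does not know $\theta_h,\gamma_h,M_h$ or $g_h$.

### 2.2 Setups and Benchmarks

Write $\mu(q)=\int q\,d\mu$, and $u_a=u_h(s,\cdot,a)$ when $h$ and $s$ are clear. A *scheme* has at most $A+1$ messages. Message $i$ is sent with probability $x_i(\omega)$ and recommends an action $a_i$. The scheme's *violation* under a prior $\mu$ is
$$\sum_i\max_b\ \mu\big(x_i\,(u_b-u_{a_i})\big).$$
The scheme is *persuasive* if its violation is zero. A policy assigns a scheme to each step and state. As in [16], it is *feasible* if all of these schemes are persuasive.

Before episode $t$, an adversary chooses the contexts and the initial state. It may know the instance, all past data and all past policies. The sender then announces a policy $\pi^t$. She observes states, outcomes, actions and her own utilities. We consider two kinds of receivers.

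* A *responsive* receiver knows the prior, as in [16]. He follows the recommendation if it is a best response and plays a best response otherwise. We let $\mathrm{Dis}$ be the number of disobeyed recommendations.
* A *compliant* receiver always follows, as in [3, 17]. We let $\mathrm{Vio}$ be the sum of the violations at the visited states.

The regret is $\mathrm{Reg}=\sum_t[V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)]$. Here $V^*$ is the value of the best feasible policy for the episode's contexts, and $V^{\pi^t}$ is the value under the receivers' actual behavior.

The symbols $\lesssim$ and $\tilde O$ hide factors polynomial in $\log T$, $H$, $A$, the feature dimensions, $1/(p_0D)$ and the constants above. They hide no dependence on the state space. Constants in lower bounds are absolute, and $T$ is sufficiently large.

## 3 Learning in MPPs with an Unknown Noise Law

The following theorems assume (A1)–(A3). A guarantee of an algorithm is required to hold for every instance and every adversary.

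**Theorem 1 (Feasible policies).** *For either kind of receiver:*

*(a) Some algorithm announces only feasible policies with probability at least $1-1/T$, and has $\mathbb E\,\mathrm{Reg}=\tilde O(T^{2/3})$.*

*(b) Every algorithm with this feasibility guarantee has $\mathbb E\,\mathrm{Reg}=\Omega(T^{2/3})$ on some instance with $H=2$, one context and a fixed initial state.*

**Theorem 2 (Responsive receivers).** *Let $1\le k\le T^{1/3}/\log^2T$.*

*(a) Some algorithm guarantees $\mathbb E\,\mathrm{Dis}\le k$ and $\mathbb E\,\mathrm{Reg}=\tilde O(T^{2/3}/\sqrt k)$.*

*(b) Every algorithm that guarantees $\mathbb E\,\mathrm{Dis}\le k$ has $\mathbb E\,\mathrm{Reg}=\Omega(T^{2/3}/\sqrt k)$ for some instance with $H=1$ and some adversary.*

**Theorem 3 (Compliant receivers).** *Let $1\le k\le T^{1/6}$.*

*(a) Some algorithm guarantees $\mathbb E\,\mathrm{Vio}=\tilde O(k^{3/2}T^{1/3})$ and $\mathbb E\,\mathrm{Reg}=\tilde O(T^{2/3}/\sqrt k)$.*

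*(b) For an absolute constant $c>0$, every algorithm that guarantees $\mathbb E\,\mathrm{Vio}\le ck^{3/2}T^{1/3}$ has $\mathbb E\,\mathrm{Reg}=\Omega(T^{2/3}/\sqrt k)$ for some instance with $H=1$ and some adversary.*

*(c) The minimax value of $\mathbb E[\mathrm{Reg}+\mathrm{Vio}]$ is $\tilde\Theta(T^{7/12})$.*

In the stated ranges, the two frontiers are $\mathrm{Reg}^2\cdot\mathrm{Dis}\approx T^{4/3}$ and $\mathrm{Reg}^3\cdot\mathrm{Vio}\approx T^{7/3}$.

## 4 Lower Bounds

### 4.1 The Hard Instance

Set $c_0=1/100$, $N=\lceil T^{1/3}\rceil$ and $\epsilon=c_0/N$. Divide $[0,1)$ into $N$ equal cells, and let $j(\omega)$ be the index of the cell containing $\omega$. Let $\chi(\omega)$ equal $+1,-1,-1,+1$ on the four quarters of each cell. For $\xi\in\{\pm1\}^N$, define a density on $[-1,1)$ by
$$g_\xi(\omega)=\begin{cases}\frac12,&\omega\in[-1,0),\\[2pt] \frac12\big(1+\epsilon\,\xi_{j(\omega)}\chi(\omega)\big),&\omega\in[0,1).\end{cases}$$
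On each cell, $\chi$ has zero integral and zero first moment. Thus $g_\xi$ is centered and $1$-sub-Gaussian. Its total variation is at most $1+3N\epsilon\le2$, so (1) holds with $L=2$. Take the identity link and $\theta=0$, so that the outcome equals the noise.

States are strings $s\in\{\pm1\}^N$, and the actions are $0$ and $1$. The sender earns $1$ from action $1$ and nothing from action $0$. The feature $\psi\in\mathbb R^2$ is the indicator vector of the action. The receiver has $u_1=(1+\Delta_s)/2$ and $u_0=(1-\Delta_s)/2$, where
$$\Delta_s(\omega)=\tfrac12-\tfrac14s_{j(\omega)}\chi(\omega)\ \text{ on }[0,1),\qquad \Delta_s=-1\ \text{ elsewhere}.$$
Assumption (A3) holds with $p_0=1/2$ and $D=1/4$.

For a set $E$ of messages, put $x_E=\sum_{i\in E}x_i$ and
$$y(E)=\tfrac12\int_{-1}^0x_E,\qquad B_\xi(E)=\int_0^1x_E\,\Delta_s\,g_\xi\ \ge0.$$
Action $1$ is a best response to message $i$ exactly when $y(i)\le B_\xi(i)$. The sum of $B_\xi(i)$ over all messages is
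$$y^*(r)=\tfrac14-\tfrac{\epsilon r}8,\qquad\text{where } r=r(s,\xi)=\langle s,\xi\rangle/N.$$
The optimal value is therefore $\frac12+y^*(r)$. It is attained by recommending $1$ on $[0,1)$ and on negative outcomes of total mass $y^*(r)$.

Write $y$ for $y(E)$ when $E$ is the set of messages that recommend $1$. With a compliant receiver, the sender's loss relative to the optimum and the violation satisfy
$$\text{loss}\ge y^*(r)-y,\qquad \text{violation}\ge(y-y^*(r))_+.\tag{2}$$

We draw $\xi$ uniformly and bound the average regret. We may assume that each policy is drawn from a kernel given the observed history, by integrating out the sender's private randomness. Given that history, the policy carries no information about $\xi$.

A *$\rho$-copy* of $\xi$ is a string with independent coordinates of means $\rho\xi_j$.

**Lemma 4 (Information).** *Any observation $\mathcal H$ satisfies $\mathbb E\|\mathbb E[\xi\mid\mathcal H]\|^2\le2I(\xi;\mathcal H)$. Given earlier observations, a fresh outcome carries information at most $\epsilon^2/2$ about $\xi$, and a fresh $\rho$-copy of $\xi$ carries at most $\rho^2N$.*

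*Proof.* Pinsker's inequality gives $\mathbb E(\mathbb E[\xi_j\mid\mathcal H])^2\le2I(\xi_j;\mathcal H)$. Independence of the coordinates gives $\sum_jI(\xi_j;\mathcal H)\le I(\xi;\mathcal H)$.

Mutual information is at most the average KL divergence from any reference law, and KL divergence is at most $\chi^2$-divergence. Take uniform reference laws. The $\chi^2$-divergence is $\epsilon^2/2$ for an outcome and $\rho^2$ for each coordinate of a copy. ∎

In particular, all $T$ outcomes together carry at most $c_0^2N/2$.

### 4.2 Warm-up: Proof of Theorem 1(b)

Add a first step with a fixed state, uniform noise, any one of the receivers above and no sender utility. It leads to a uniformly random state $s_2$, where the hard instance is played. The two kinds of receiver behave identically until the first infeasible policy. We may therefore take them to be compliant, which changes the expected regret by $O(1)$.

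Fix an episode. The likelihood factorizes over cells, so the posterior of $\xi$ is a product measure. By Lemma 4, its mean $\bar\xi$ satisfies $\mathbb E\|\bar\xi\|^2\le c_0^2N$.

For the analysis only, draw a state $s^\dagger$ with independent coordinates of means $(\xi_j-\bar\xi_j)/2$. Given the history and the policy, $s^\dagger$ is uniform, just as $s_2$ is. However, $r(s^\dagger,\xi)$ has conditional mean $(1-\|\bar\xi\|^2/N)/2$ and conditional variance at most $1/N$. The inequalities of Markov and Chebyshev give
$$\Pr[r(s^\dagger,\xi)<3/8]\le8c_0^2+o(1).$$

Call the policy *bold* at a state if $y\ge y^*(1/4)$ there. If it is bold at $s^\dagger$ and $r(s^\dagger,\xi)\ge3/8$, it is infeasible by (2). Hence it is bold at $s^\dagger$ with probability at most $8c_0^2+o(1)$, and the same holds at $s_2$.

Also, $r(s_2,\xi)\le1/8$ with probability $1-o(1)$. By (2), the loss is at least $\epsilon/64$ with probability at least $1/2$. The loss is negative only when the policy is infeasible. Thus $\mathbb E\,\mathrm{Reg}\ge T\epsilon/128-O(1)=\Omega(T^{2/3})$. ∎

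### 4.3 Responsive Receivers: Proof of Theorem 2(b)

Let $H=1$, $p=1024k/T$ and $\rho=c_0/\sqrt{pT}$.

**The adversary.** Each episode is independently *live* with probability $p$ and a *decoy* otherwise. In a live episode, set $\xi'=\xi$. In a decoy, draw $\xi'$ afresh from the posterior of $\xi$ given the history $\mathcal H_t$ defined below. In both cases, the state $s$ is a $\rho$-copy of $\xi'$.

Once the scheme $\pi$ is announced, let $F$ be the set of messages that recommend $1$ and have $y(i)>B_{\xi'}(i)$. The history $\mathcal H_t$ contains everything observed before episode $t$, the types of the earlier episodes, and the sets $F$ of the earlier *live* episodes. The adversary knows all of this. By construction,
$$(\mathcal H_t,\xi',s,\pi,F)\ \text{ is independent of the type of episode }t.\tag{3}$$

**The information revealed.** Apply the chain rule. Types, decoy states, schemes and messages contribute nothing. Live states contribute at most $pT\rho^2N=c_0^2N$, and outcomes at most $c_0^2N/2$. The sets $F$ contribute $O(pT)=o(N)$, since the number of messages is bounded.

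Given the message, a response is determined by the indicator of disobedience. These indicators have total mean at most $k$, so their entropies sum to at most $k\log(eT)=o(N)$. Writing $\bar\xi_t=\mathbb E[\xi\mid\mathcal H_t]$, we obtain
$$\mathbb E\|\bar\xi_t\|^2\le4c_0^2N\qquad\text{for all }t\le T+1.\tag{4}$$

**The loss in a decoy.** The true receiver may play $1$ after three kinds of message.

* Messages that recommend $1$ and lie outside $F$. Their total $y$-mass is at most $y^*(r(s,\xi'))-B_{\xi'}(F)$.
* Messages in $F$. Those after which he plays $1$ have total $y$-mass at most $B_\xi(F)$.
* Messages that recommend $0$. Those after which he plays $1$ have total $y$-mass at most $d_t$, the conditional probability of disobedience.

The sender's value is at most $\frac12$ plus these three masses. Therefore
$$\text{loss}_t\ \ge\ \frac{\epsilon}{8N}\langle s,\xi'-\xi\rangle-\frac{\epsilon}{2N}\langle\zeta_t,\xi-\xi'\rangle-d_t,\qquad \zeta_{t,j}=N\int_{\text{cell }j}x_F\,\Delta_s\,\chi.\tag{5}$$
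In a decoy, $\xi$ is independent of $(\xi',s,\pi,F)$ given $\mathcal H_t$. By (4), the first term of (5) has mean
$$\frac{\epsilon\rho}8\big(1-\mathbb E\|\bar\xi_t\|^2/N\big)\ge\frac{\epsilon\rho}{8}(1-4c_0^2).$$

For the second term, let $\bar\xi_t^+=\mathbb E[\xi'\mid\mathcal H_t,s,\pi,F]$. Using (3),
$$\mathbb E[\langle\zeta_t,\xi-\xi'\rangle\mid\text{decoy}]=\mathbb E\langle\zeta_t,\bar\xi_t-\bar\xi_t^+\rangle.$$
Again by (3), we may bound both vectors on the right by supposing that the episode is live.

First, $|\zeta_{t,j}|\le1$ and $g_{\xi'}\ge1/4$ on $[0,1)$. Hence $\|\zeta_t\|^2\le N\int_0^1x_F\le4Ng_{\xi'}(x_F)$. In a live episode, every message in $F$ is disobeyed. It follows that
$$p\sum_t\mathbb E\|\zeta_t\|^2\le4Nk.$$
Second, in a live episode $\bar\xi_t^+-\bar\xi_t$ is an increment of the martingale of posterior means of $\xi$. Orthogonality of increments and (4) give
$$p\sum_t\mathbb E\|\bar\xi_t^+-\bar\xi_t\|^2\le4c_0^2N.$$
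By Cauchy–Schwarz, the conditional means of the subtracted second term in (5) sum to at most
$$\frac\epsilon{2N}\cdot\frac{4c_0N\sqrt k}{p}=\frac{\epsilon\rho T}{16}.$$

With a responsive receiver the loss is never negative, so live episodes can be dropped. Altogether,
$$\mathbb E\,\mathrm{Reg}\ge(1-p)\frac{\epsilon\rho T}{17}-k=\Omega(T^{2/3}/\sqrt k).\qquad∎$$

The same proof works for any fixed bound on the number of messages.

### 4.4 Compliant Receivers: Proof of Theorem 3(b)

A compliant receiver reveals nothing, so the adversary can repeat a state until fresh outcomes expose it.

Let $H=1$, $\rho=c_0/\sqrt k$ and $\tau=\lfloor kT^{2/3}/20\rfloor$. Form $n_B=\lfloor T/\tau\rfloor\ge19k$ blocks of $\tau$ episodes. Each block is independently live with probability $p=k/n_B$. Its state is drawn as in Section 4.3 and is used throughout the block. Leftover episodes use a fixed state.

Let $\mathcal H$ be the history before a block, including the types of earlier blocks. The posterior given $\mathcal H$ is a product measure. There are $k$ live blocks in expectation, so Lemma 4 again gives (4).

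**The two types call for different schemes.** In a live block, $r/\rho$ has mean $1$ and variance at most $1/(\rho^2N)=o(1)$. In a decoy, given $\mathcal H$, it has mean $\|\bar\xi\|^2/N$ and the same variance bound. Hence
$$\Pr[r<3\rho/4\mid\text{live}]\le0.01,\qquad\Pr[r>\rho/4\mid\text{decoy}]\le32c_0^2+o(1)\le0.01.$$

**The two types look alike.** Let $Z$ be the outcomes in the block. Given $\mathcal H$, the decoy law of $(s,Z)$ is the product of the marginals of the live law. The KL divergence of the live law from the decoy law is thus $I(s;Z\mid\mathcal H)$, computed in a live block.

Condition also on which cell, if any, contains each outcome. These indices are independent of $(\mathcal H,\xi,s)$. Let $Z_j$ be the outcomes in cell $j$. The triples $(\xi_j,s_j,Z_j)$ are now independent.

We use the strong data processing inequality for the binary symmetric channel [2]. It states that if $Y\to X\to X'$ is a Markov chain and $X'$ is a $\rho$-copy of the sign $X$, then $I(Y;X')\le\rho^2I(Y;X)$. Summing over cells gives
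$$I(s;Z\mid\mathcal H)\le\rho^2I(\xi;Z\mid\mathcal H)\le\rho^2\tau\epsilon^2/2\le c_0^4.$$
By Pinsker's inequality, the laws of the sender's schemes under the two types are within total variation distance $0.01$.

**Conclusion.** Call a scheme bold if $y\ge y^*(\rho/2)$. Let $\beta$ be the probability of boldness given a decoy, averaged over the episodes in blocks. By (2), loss plus violation is at least $(y^*(r)-y)_+$ in every episode. Hence
$$\mathbb E\,\mathrm{Vio}\ge k\tau(\beta-0.02)\frac{\epsilon\rho}{32},\qquad \mathbb E[\mathrm{Reg}+\mathrm{Vio}]\ge(1-p)\,n_B\tau\,(0.99-\beta)\frac{\epsilon\rho}{32}.\tag{6}$$
We have $k\tau\epsilon\rho=\Theta(k^{3/2}T^{1/3})$. For small $c$, the violation guarantee forces $\beta\le1/2$, and the second bound is then $\Omega(T^{2/3}/\sqrt k)$. Since $k\le T^{1/6}$, the violation is at most $cT^{2/3}/\sqrt k$. Subtracting it proves (b).

For the lower bound in (c), take $k=T^{1/6}$ and halve the sender's utility. By (2), loss plus violation is then at least $|y^*(r)-y|/2$. The same count shows that $\mathbb E[\mathrm{Reg}+\mathrm{Vio}]$ is at least half of each right-hand side in (6). For every $\beta$, one of these is $\Omega(T^{7/12})$. ∎

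## 5 Matching Algorithms

"With high probability" means that the failure probability is below any prescribed inverse polynomial in $HT$. We stop the analysis at the first failure of such an event. This changes each expectation by $o(1)$. The three lemmas of Sections 5.1 and 5.2 are proved in the appendix.

### 5.1 Estimation and Planning

We use one result from [16], their confidence-region lemma combined with the elliptical potential bound. It does not require the noise law. It states that least squares gives, at the start of each episode, predictions $\hat m_h^t$ and a width $e_t$ such that with high probability
$$\max_h|m_h^t-\hat m_h^t|\le e_t\ \text{ for all }t,\qquad\sum_{t\le T}e_t^2\lesssim1.\tag{7}$$
By rounding, we may take $\hat m_h^t$ and $e_t$ to be multiples of $1/T$.

Fix a step and drop its index. We regard utilities and schemes as functions of the *residual* $\omega-\hat m^t$. Its conditional density $\mu_t$ is a shift of $g$ by at most $e_t$.

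The first episode uses full revelation. The rest are split into epochs $\{n+1,\dots,\min(2n,T)\}$ for $n=1,2,4,\dots$. In an epoch, let $\hat g$ be the empirical law of the first $n$ residuals, and let $\bar g=\frac1n\sum_{t\le n}\mu_t$.

By sub-Gaussianity, there is an interval $J=[-R,R]$ with $1\le R\lesssim1$ outside which every $\mu_t$ has mass at most $1/T$. Put $g^\circ=\bar g\mathbf 1_J$. For functions on $J$, define $\|\varphi\|^2=2R\int_J\varphi^2$, so that $\|\varphi\|_1\le\|\varphi\|$. Let $\mathcal K$ be the closed convex set of nonnegative functions in $L^2(J)$ with integral at most one.

**Lemma 5 (Estimation).** *Let $\varepsilon=\iota n^{-1/3}$ and $\delta_t=2Le_t+\iota n^{-1/2}$, where $1\le\iota\lesssim1$ is sufficiently large. From the first $n$ residuals the sender can construct $\nu_0\in\mathcal K$ and a histogram $\tilde g$ such that, with high probability, throughout the epoch:*

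1. *$\|\mu_t-g^\circ\|_1\le\delta_t$ and $\sum_t\delta_t^2\lesssim1$;*
2. *$\|\nu_0-g^\circ\|\le\varepsilon$;*
3. *$|\tilde g(x)-\mu_t(x)|\le\frac12\mu_t(x)+\delta_t$ for all measurable $x:\mathbb R\to[0,1]$.*

Now fix a state and a function $Q(z,a)\in[0,H]$. For a direct scheme $\pi$, which has one message per action, write
$$q_{ab}^\pi=\pi(a\mid\cdot)(u_a-u_b),\qquad Q^\pi=\sum_a\pi(a\mid\cdot)Q(\cdot,a).$$
Let $\pi^0$ be full revelation, which recommends the receiver's best action at each outcome. With $G=p_0D$, assumption (A3) gives $\mu_t(q^{\pi^0}_{ab})\ge G$ for $a\ne b$. Call a measure $\nu$ of mass at most one *regular* if $\nu(q^{\pi^0}_{ab})\ge G/2$ for all $a\ne b$.

For multipliers $\lambda=(\lambda_{ab})_{a\ne b}\ge0$, define
$$\ell_\lambda(\cdot,a)=Q(\cdot,a)+\sum_{b\ne a}\lambda_{ab}(u_a-u_b),\qquad\pi_\lambda(a\mid z)\propto e^{T\ell_\lambda(z,a)}.$$
We abbreviate $q_{ab}=q_{ab}^{\pi_\lambda}$.

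**Lemma 6 (Planning).** *For regular $\nu$ there is $\lambda\ge0$ with $\|\lambda\|_1\le\Lambda:=2(H+\log A)/G$ such that $\nu(q_{ab})\ge0$, with equality whenever $\lambda_{ab}>0$. Moreover, for every prior $\mu$ and every direct scheme $\pi$ persuasive under $\mu$,*
$$\mu(Q^\pi)-\mu(Q^{\pi_\lambda})\le\sum_{a\ne b}\lambda_{ab}\,\mu(q_{ab})+\frac{\log A}T.\tag{8}$$

Thus the cost of planning with a wrong prior is controlled by the true slack in the constraints that the sender believes to be tight.

### 5.2 Reduction to the First Step

The *robust rule* with estimate $\nu$ and tolerance $\delta$ plays $(1-\delta/G)\pi_\lambda+(\delta/G)\pi^0$, with $\lambda$ from Lemma 6. If $\delta>G/2$ or $\nu$ is not regular, it plays $\pi^0$.

In episode $t$ the sender works backward from $V^t_{H+1}=0$. At step $h$ she runs ridge regression of $v_h+V_{h+1}^t(s_{h+1})$ on $\psi$. She uses only the current epoch and the actions actually taken. Let $\hat\vartheta$ be the estimate and $\Gamma=I+\sum\psi\psi^\top$. She forms
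$$\psi^\top\hat\vartheta+\beta\|\psi\|_{\Gamma^{-1}},\quad\text{clipped to }[0,H-h+1],$$
with a bonus scale $\beta\lesssim1$. She obtains $Q_h^t$ by rounding this function to a fixed $1/T$-net of all such functions in supremum norm.

For $h\ge2$ she applies the robust rule with $(\hat g,\delta_t)$ to $Q_h^t$. She sets $V_h^t(s)=\hat g((Q_h^t)^\pi)$, where $\pi$ is the resulting scheme at $s$.

Let $W_h^t(s)$ be the largest expectation of $Q_h^t$ over persuasive schemes at $s$. Let $U_h^t(s)$ be its expectation under the scheme played and the receiver's actual response. Both are computed under the true prior.

**Lemma 7 (Regret decomposition).** *Whatever schemes are used at step 1, with high probability the schemes at steps $h\ge2$ are persuasive at all visited states. The expected regret of the epoch is at most*
$$\mathbb E\sum_t(W_1^t-U_1^t)(s_1^t)+\tilde O(\sqrt n).$$
*If instead the robust rule with $(\nu_0,\delta_t+\varepsilon)$ is used at every step, and $\nu_0$ replaces $\hat g$ in $V_h^t$, then with high probability all policies are feasible. The expected regret of the epoch is then $\tilde O(n^{2/3})$.*

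Summing the last statement over epochs proves **Theorem 1(a)**.

### 5.3 Correcting the Estimate

It remains to choose the scheme at step 1. Fix a budget $k'\gtrsim1$ and let $w=\varepsilon/\sqrt{k'}$. The sender keeps an estimate $\nu\in\mathcal K$, which equals $\nu_0$ at the start of the epoch. A *correction along* a function $q$ with $|q|\le1$ replaces $\nu$ by the projection of $\nu-wq\mathbf 1_J/(2R)$ onto $\mathcal K$. Its *gap* is $(\nu-g^\circ)(q)$. It is *valid* if its gap is at least $w$.

**Lemma 8 (Corrections).** *Each correction moves $\nu$ by at most $w$ in $L^1$. If all corrections in an epoch are valid, there are at most $k'$ of them, their gaps sum to at most $wk'$, and $\|\nu-g^\circ\|\le\varepsilon$ throughout.*

*Proof.* Projection is nonexpansive, and $\|wq\mathbf 1_J/(2R)\|\le w$. A correction with gap $\gamma\ge w$ lowers $\|\nu-g^\circ\|^2$ by at least $2w\gamma-w^2\ge w\gamma$. This quantity starts at no more than $\varepsilon^2=w^2k'$. ∎

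In episode $t$, let $\eta=4w+\delta_t$ and $\alpha=4\eta/G$. If $\varepsilon+\eta>G/16$, the sender plays $\pi^0$. This happens in $\tilde O(1)$ episodes per epoch, because $\varepsilon,w\lesssim n^{-1/3}$ and $\sum_t\delta_t^2\lesssim1$. We omit these episodes from the sums below.

In the remaining episodes $\alpha\le1/4$. As long as corrections are valid, $\|\nu-\mu_t\|_1\le G/2$, so $\nu$ is regular. The sender takes $\lambda$ from Lemma 6 for $\nu$ and $Q_1^t$. Her *standard scheme* is $(1-\alpha)\pi_\lambda+\alpha\pi^0$.

If $\nu$ is ever irregular here, or more than $k'$ corrections are requested, she plays $\pi^0$ for the rest of the epoch. We will see that all corrections are valid with high probability, in which case neither event occurs.

### 5.4 Probes: Proof of Theorem 2(a)

Take $k'=k/(2\lceil\log_2T\rceil)$. In each episode the sender draws a uniform ordered pair $a\ne b$ and sets
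$$x=(1-\alpha)\pi_\lambda(a\mid\cdot)+\tfrac\alpha2\pi^0(b\mid\cdot).$$
If $\lambda_{ab}>0$, she *probes* with probability $w/(\tilde g(x)+\eta)$. To probe, she removes the two summands of $x$ from messages $a$ and $b$ of the standard scheme. She pools them into an extra message that **recommends $b$**. Otherwise she plays the standard scheme.

Whenever a message $x'$ recommending $c$ is answered by $c'\ne c$, she makes a correction along $q=x'(u_c-u_{c'})$.

**Every disobedience gives a valid correction.** We claim that every such function $q$ has $\nu(q)\ge\eta$. Each message contains at least $\frac\alpha2\pi^0(c\mid\cdot)$, which contributes at least $\alpha G/4=\eta$. The part that comes from $\pi_\lambda$ contributes a nonnegative amount. For ordinary messages this is Lemma 6. For the extra message, $\lambda_{ab}>0$ gives
$$\nu\big(\pi_\lambda(a\mid\cdot)(u_b-u_{c'})\big)=\nu(q_{ac'})-\nu(q_{ab})=\nu(q_{ac'})\ge0,$$
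where $q_{aa}=0$. This proves the claim.

The response shows that $\mu_t(q)\le0$. The gap is therefore at least
$$\eta-\delta_t-\mu_t(q)\ge w+|\mu_t(q)|.\tag{9}$$
By Lemma 8, at most $k'$ first-step recommendations are disobeyed per epoch. With Lemma 7, this gives $\mathbb E\,\mathrm{Dis}\le k/2+o(1)\le k$.

**Slack is detected.** Given a pair with $\lambda_{ab}>0$, the extra message is sent with probability $w\mu_t(x)/(\tilde g(x)+\eta)$. By Lemma 5(3), this is at most $2w$. It is at least $w/4$ whenever $\mu_t(x)\ge\eta$.

Let $S_{ab}^t=\mu_t(q_{ab})$ if $\lambda_{ab}>0$ and $\mu_t(q_{ab})\ge2\alpha$, and let $S^t_{ab}=0$ otherwise. If $S_{ab}^t>0$, then
$$\mu_t(x)\ \ge\ \mu_t\big(x(u_a-u_b)\big)\ \ge\ \tfrac34S_{ab}^t-\tfrac\alpha2\ \ge\ \tfrac12S_{ab}^t\ \ge\ \eta.$$
So the extra message is disobeyed whenever it is sent, and the best response gains at least $S^t_{ab}/2$ over $b$. By (9), the resulting gap is at least $S^t_{ab}/2$.

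The expected gap in episode $t$ is thus at least $\frac{w}{8A^2}\sum_{a\ne b}S_{ab}^t$. Lemma 8 gives
$$\mathbb E\sum_t\sum_{a\ne b}S^t_{ab}\le8A^2k'.$$

**Regret.** Actual play differs from obedient play of $\pi_\lambda$ only through mixing, the extra message and disobedience. Let $d_t$ be the conditional probability of disobedience. By (8), the conditional mean of $(W_1^t-U_1^t)(s_1^t)$ is at most
$$\Lambda\Big(2\alpha+\sum_{a\ne b}S_{ab}^t\Big)+\frac{\log A}T+H(\alpha+2w+d_t).$$
By Lemma 7, the epoch has expected regret $\tilde O(nw+\sqrt n+k')$. Summing over epochs gives $\tilde O(T^{2/3}/\sqrt k+\sqrt T+k)$. The first term dominates because $k\le T^{1/3}$. ∎

### 5.5 Audits: Proof of Theorem 3(a)

Take $k'=k$. The sender always plays the standard scheme and checks its constraints later on fresh residuals.

Let $\mathcal Q_t=\{\pm q_{ab}\}$ be the constraint functions of episode $t$. For $q\in\mathcal Q_t$, let $\hat q$ be its average over the residuals of episodes $t,\dots,t+\tau-1$. Let $\bar\delta_t$ be the average of $\delta_i$ over the same episodes. The set $\mathcal Q_t$ is fixed before these residuals are drawn. By Azuma's inequality and Lemma 5(1), we can choose $\tau\lesssim w^{-2}$ so that with high probability
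$$|\hat q-g^\circ(q)|\le w+\bar\delta_t.$$

After episode $t+\tau-1$, if it lies in the same epoch, the sender *audits* episode $t$. While some $q\in\mathcal Q_t$ has $\nu(q)>\hat q+2w+\bar\delta_t$, she makes a correction along $q$. These corrections are valid. When the audit ends,
$$|(\nu-g^\circ)(q_{ab})|\le3w+2\bar\delta_t\le4w+\bar\delta_t^2/w.$$

Let $\nu_t$ be the estimate used in episode $t$. Let $C_t$ count the corrections from then until the end of its audit. By Lemma 8,
$$|(\nu_t-\mu_t)(q_{ab})|\le\eta+E_t,\qquad E_t=\bar\delta_t^2/w+wC_t.\tag{10}$$
At most $\tau$ episodes at the end of the epoch have no audit. For them, (10) holds with $E_t=\varepsilon\le wk$.

Each correction is counted in at most $\tau$ of the $C_t$, and $\sum_t\bar\delta_t^2\lesssim1$ by Jensen's inequality. Hence
$$\sum_tE_t\lesssim1/w+\tau wk\lesssim k/w\le k^{3/2}n^{1/3}.$$

By (10), each constraint of the standard scheme has true slack at least $-(\eta+E_t)+\alpha G\ge-E_t$. Its violation is therefore at most $AE_t$. By (8), (10) and $\lambda_{ab}\nu_t(q_{ab})=0$,
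$$(W_1^t-U_1^t)(s_1^t)\le\Lambda(\eta+E_t)+H\alpha+\frac{\log A}T.$$
Apply Lemma 7 and sum over epochs. The expected violation is $\tilde O(k^{3/2}T^{1/3})$. The expected regret is $\tilde O(T^{2/3}/\sqrt k+\sqrt T+k^{3/2}T^{1/3})$, and the first term dominates for $k\le T^{1/6}$. This proves (a). Taking $k=T^{1/6}$ completes the proof of (c). ∎

## 6 Conclusion

The $\sqrt T$ rate of OP4 on large state spaces depends on knowing the noise law. Without that knowledge, persuasiveness at every state costs as much as estimating a density of bounded variation. Tolerating $k$ disobedient receivers divides this cost by $\sqrt k$, until the $\sqrt T$ rate returns at $k\approx T^{1/3}$.

We have not optimized the dependence on $H$, the dimensions or $p_0D$, and we make no claim about running time. Two questions about messages remain open. One is whether Theorem 2(a) can be achieved with direct schemes alone. The other is whether Theorem 2(b) holds with no bound on the number of messages.

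## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 5

**Part 1.** By (1) and (7),
$$\|\mu_t-\bar g\|_1\le Le_t+\frac Ln\sum_{i\le n}e_i\le Le_t+\tilde O(n^{-1/2}).\tag{11}$$
Truncation to $J$ adds at most $1/T$. The bound on $\sum_t\delta_t^2$ follows from (7), since the epoch has at most $n$ episodes.

For the other parts, note that $\bar g$ satisfies (1). Any density satisfying (1) gives an interval $I$ mass at most $L|I|$, as one sees by shifting a half-line. For fixed $I$ and $\varrho\in(0,1]$, Freedman's inequality gives, with high probability,
$$|\hat g(I)-\bar g(I)|\le\varrho\,\bar g(I)+\tilde O\big(1/(\varrho n)\big).\tag{12}$$

**Part 2.** Apply (12) with $\varrho=(n|I|)^{-1/2}$ to all dyadic subintervals of $J$ of length at least $1/n$. This gives $|\hat g(I)-\bar g(I)|\le\beta_0\sqrt{|I|}$ for a known $\beta_0\lesssim n^{-1/2}$. Let $g'$ be any density that satisfies (1) and these same inequalities. One exists with high probability, namely $\bar g$. Set $\nu_0=g'\mathbf 1_J$, or $\nu_0=0$ if none exists.

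Let $\varphi=g'-\bar g$. Every dyadic interval has $|\varphi(I)|\lesssim\sqrt{|I|/n}$. For $|I|<1/n$ this follows from the mass bound $L|I|$. Writing $I^\pm$ for the halves of $I$, every Haar coefficient $(\varphi(I^-)-\varphi(I^+))/\sqrt{|I|}$ is therefore $\tilde O(n^{-1/2})$. So is the coefficient of the constant function.

There are $2R/l$ dyadic intervals of length $l$. By (1), the absolute values of their coefficients sum to at most
$$l^{-1/2}\|\varphi-\varphi(\cdot+l/2)\|_1\le L\sqrt l.$$
Their squares thus sum to $\tilde O(\min\{1/(nl),\sqrt{l/n}\})$. Use the first bound for $l\ge n^{-1/3}$ and the second for smaller $l$. Both sums are geometric, and Parseval's identity gives $\int_J\varphi^2\lesssim n^{-2/3}$.

**Part 3.** Let $\tilde g$ be the histogram of $\hat g$ on $\lceil2R\sqrt n\rceil$ equal bins of $J$, each of length $l\le n^{-1/2}$. Averaging $\bar g$ within these bins changes it in $L^1$ by at most
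$$\frac1l\int_{-l}^l\|\bar g-\bar g(\cdot+x)\|_1\,dx\le Ll.$$
Apply (12) with $\varrho=1/2$ to each bin and sum. This gives $|\tilde g(x)-\bar g(x)|\le\frac12\bar g(x)+\tilde O(n^{-1/2})$ simultaneously for all $x:\mathbb R\to[0,1]$. Now use (11). ∎

### A.2 Proof of Lemma 6

Minimize the smooth convex function
$$\mathcal L(\lambda)=\nu\Big(\frac1T\log\sum_ae^{T\ell_\lambda(\cdot,a)}\Big)$$
over $\lambda\ge0$. We have $\mathcal L(0)\le H+\log A$. Averaging $\ell_\lambda$ under $\pi^0$ gives $\mathcal L(\lambda)\ge\|\lambda\|_1G/2$. So a minimizer exists and has $\|\lambda\|_1\le\Lambda$. Since $\partial\mathcal L/\partial\lambda_{ab}=\nu(q_{ab})$, the first-order conditions give the first claim.

The entropy of $\pi_\lambda(\cdot\mid z)$ is at most $\log A$. Hence, for every $z$,
$$\sum_a\pi(a\mid z)\ell_\lambda(z,a)\le\max_a\ell_\lambda(z,a)\le\sum_a\pi_\lambda(a\mid z)\ell_\lambda(z,a)+\frac{\log A}T.$$
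Integrate against $\mu$ and use $\mu(q^\pi_{ab})\ge0$ to obtain (8). ∎

### A.3 Proof of Lemma 7

**Optimism.** The regression estimates have polynomially bounded norm. Discretizing $\hat\vartheta$ and $\beta^2\Gamma^{-1}$ gives a net whose log-size is $O(d_\psi^2)$ times a logarithm of $\beta$, $T$ and the parameters [12]. Here $d_\psi$ is the dimension of $\psi$.

Condition on the data before the epoch. The function $V_{h+1}^t$ is then determined by the triple $(Q_{h+1}^t,\hat m_{h+1}^t,e_t)$, which ranges over a fixed finite set.

For a fixed $V$ with values in $[0,H]$, the function $v_h+P_hV$ is linear in $\psi$, with coefficient norm $\lesssim1$. The self-normalized bound [1, Theorem 2] shows that, with probability $1-\delta$ and at all times, its ridge estimate has pointwise error $\lesssim\sqrt{1+\log(1/\delta)}\,\|\psi\|_{\Gamma^{-1}}$. Take a union bound over the triples. Their log-count depends only logarithmically on $\beta$, so some $\beta\lesssim1$ gives, with high probability,
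$$-1/T\le Q_h^t-v_h-P_hV_{h+1}^t\le2\beta\|\psi\|_{\Gamma^{-1}}+1/T.\tag{13}$$

**Good states.** For a fixed step and state, consider the functions $q^\pi_{ab}$ and $Q^\pi/H$. Here $Q$ ranges over the net, $\hat m$ over its grid, and $\pi$ over $\pi^0$ and all $\pi_\lambda$ with $\|\lambda\|_1\le\Lambda$. These functions are $2T$-Lipschitz in $\lambda$, so they have a $1/T$-net of log-size $\lesssim1$.

By Azuma's inequality, with high probability they all satisfy $|\hat g(q)-\bar g(q)|\le\iota/(2\sqrt n)$, provided $\iota$ is large enough. Call the state *good* if this holds. By (11), at a good state $|\hat g(q)-\mu_t(q)|\le\delta_t$.

Every transition law at step $h$ is dominated by the fixed measure $\sup\|\psi\|\cdot\sum_i|M_h^{(i)}|$, whose mass is $\lesssim1$. By Fubini's theorem and Markov's inequality, with high probability the states that are not good have mass at most $(HT)^{-4}$ under this measure. Then every policy, including one that depends on the data, reaches such a state at a given step $h\ge2$ with at most that probability.

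Consider a good state with $\delta_t\le G/2$. There $\hat g$ is regular. Each constraint of the robust rule has true slack at least $-\delta_t+(\delta_t/G)G=0$, so the scheme is persuasive. By Lemma 6,
$$W_h^t-U_h^t\lesssim\delta_t,\qquad|V_h^t-U_h^t|\le H\delta_t.\tag{14}$$
If $\delta_t>G/2$, the rule plays $\pi^0$. It is then persuasive, and (14) still holds because $H\lesssim\delta_t$.

**Decomposition.** Use the left inequality of (13) along the optimal policy and the right inequality along $\pi^t$. Unrolling the Bellman equations gives, at $s_1^t$,
$$V_1^*-W_1^t\le\sum_{h\ge2}\mathbb E_{\pi^*}(W_h^t-V_h^t)(s_h)+\frac HT,$$
$$U_1^t-V_1^{\pi^t}\le\sum_{h\ge2}\mathbb E_{\pi^t}(V_h^t-U_h^t)(s_h)+2\beta\sum_h\mathbb E_{\pi^t}\|\psi\|_{\Gamma^{-1}}+\frac HT.$$
By (14), the sums over $h\ge2$ are $\tilde O(\delta_t)$, and $\sum_t\delta_t\lesssim\sqrt n$. By the elliptical potential bound [1], the bonuses total $\tilde O(\sqrt n)$ in expectation. Adding $W_1^t-U_1^t$ proves the first statement.

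With $(\nu_0,\delta_t+\varepsilon)$, Lemma 5 gives $\|\nu_0-\mu_t\|_1\le\delta_t+\varepsilon$. Persuasiveness and (14) then hold at every state and step, with $\delta_t+\varepsilon$ in place of $\delta_t$. The same decomposition gives expected regret $\tilde O(\sqrt n+n\varepsilon)=\tilde O(n^{2/3})$. ∎

**Remark.** If the initial states are fixed in advance, a union bound shows that they are all good with high probability. The robust rule with $(\hat g,\delta_t)$ can then be used at step 1 as well. It has $\tilde O(\sqrt T)$ expected regret and is persuasive at every visited state with high probability. Adaptive initial states are therefore necessary for the rates above $\sqrt T$ in Theorems 2 and 3. Likewise, Theorem 1(b) relies on the definition of feasibility in [16], which includes unvisited states.
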